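\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newtheorem*{assumptions}{Assumptions}

\DeclareMathOperator{\conv}{Conv}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}
\newcommand{\bPi}{\mathbf \Pi}
\newcommand{\tC}{\mathbf C^0}
\newcommand{\tW}{\mathbf W^0}
\newcommand{\hC}{\hat{\mathbf C}}
\newcommand{\hW}{\hat{\mathbf W}}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
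\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\hu}{\hat{\mathbf u}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dis}{\mathcal D}
\newcommand{\smin}{\sigma_{\min}}

\title{\bf Integrated Likelihood for Topic Models:\\ A Short Proof and a Correction of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, He, Yang and Liang estimate the topics of a corpus by maximizing an integrated likelihood. For $d$ documents of $n$ words with sufficiently scattered mixing weights, their main theorem states an error bound of order $\sqrt{\log(n\vee d)/n}$. We give a short, self-contained error analysis based on one determinant inequality and one change of variables. It also shows that the theorem needs a correction: the error has a further term of order $d/n$, and we prove that this term is attained. The stated bound holds when $d=O(\sqrt{n\log n})$ and is false in general beyond that range. For $d=n$ the estimator can be inconsistent. If each document's likelihood is raised to an explicit power before integration, the same proof gives the stated bound for all $n$ and $d$ under the original assumptions.
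\end{abstract}

\noindent Keywords: Topic models, Integrated likelihood, Volume minimization, Sufficiently scattered, Finite-sample analysis.

\section{Introduction}\label{sec:intro}

A topic model describes the word distribution of each document in a corpus as a mixture of a few shared distributions, called topics. With $d$ documents, $V$ distinct words and $k\ge2$ topics, the model is a factorization
\[
\mathbf U_{V\times d}=\bC_{V\times k}\bW_{k\times d}
\]
into column-stochastic matrices. One observes $n$ words drawn from each column of $\mathbf U$ and wants to recover the \emph{topic matrix} $\bC$. The \emph{mixing matrix} $\bW$ is fixed and unknown.

\citet{chen} study the estimator $\hC_n$ that maximizes the likelihood after the mixing weights have been integrated against the uniform distribution. Write $(\tC,\tW)$ for the true parameters, $\dis$ for the distance between topic matrices up to relabeling, and
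\[
\eta=\sqrt{\log(n\vee d)/n}.
\]
Their main result, Theorem~4, assumes two regularity conditions and that $s$ columns of $\tW$ are $(\alpha,\beta)$-sufficiently scattered with $\alpha\ge C_1\sqrt s\,\eta$. It asserts that
\begin{equation}\label{eq:claim}
\dis(\hC_n,\tC)\le D_1\sqrt s\,\eta+D_2\sqrt s\,\beta
\quad\text{with probability at least }\big(1-3/(n\vee d)^c\big)^d,
\end{equation}
with constants independent of $n$ and $d$. (We quote statements and numbering from the arXiv version.) We address two questions about this result.
\begin{enumerate}
\item \emph{A direct proof.} The original argument passes through subspace perturbation theory, a volume formula, Gaussian integrals and three auxiliary polytopes. Can one do without them?
\item \emph{Range of validity.} Every document rewards a polytope of small volume, while as few as $s$ documents may keep it from shrinking. Can \eqref{eq:claim} hold however large $d$ is?
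\end{enumerate}
The answer to the first question is yes, and the answer to the second is no.

\subsection{Related Work}

\subsubsection{Random Mixing Weights}
The integrated likelihood is that of Latent Dirichlet Allocation \citep{blei} with a uniform prior. For weights drawn from a correctly specified distribution, convergence rates appear in \citet{nguyen}, \citet{wang} and \citet{nguyenho}. Under Gaussian noise, \citet{wu} relate the analogous likelihood to penalized volume minimization. For uniformly distributed weights, \citet{li} quantify the shrinkage bias caused by combining a log-volume term with a quadratic enclosure penalty. A similar balance produces our term $d/n$.

\subsubsection{Fixed Mixing Weights}
Without noise, the sufficiently scattered (SS) condition \citep{huang14} makes the enclosing simplex of minimum volume unique \citep{fu,lin}; see \citet{huang16} and \citet{jang} for topic models. With noise, \citet{javadi} analyze an estimator based on archetypes, and \citet{barbarino} prove robustness of volume minimization under an expanded SS condition. The latter estimator is constrained to approximate every data point. The integrated likelihood imposes no such constraint, and the main task here is to bound the amount by which it misses the data. We know of no proof or correction of \eqref{eq:claim} subsequent to \citet{chen}.

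\subsection{Summary of Our Contribution}

First, we prove the bound $\dis(\hC_n,\tC)=O(\eta+d/n+\beta)$ when $\alpha$ is at least a constant multiple of $\eta+d/n$ (Theorem~\ref{thm:main}). The proof has three steps and uses two elementary lemmas. One of these lemmas also gives the identifiability theorem.

Second, we show that the term $d/n$ cannot be removed (Theorem~\ref{thm:lower}). Thus \emph{the statement \eqref{eq:claim}, with $d$ unrestricted, is false}. We prove it under the original assumptions for $d=O(\sqrt{n\log n})$, which is the largest possible range when $\eta\to0$.

Third, the same proof gives two ways to recover \eqref{eq:claim} for larger $d$ (Corollary~\ref{cor:main}). One may keep the estimator and assume that the scattering survives the deletion of enough documents. Alternatively, one may keep the assumptions and raise each document's likelihood to a power, in which case the bound holds for all $n$ and $d$.

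Several ingredients come from \citet{chen}. Section~\ref{sec:compare} lists them and explains what has changed.

\subsection{Notation and Organization}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\smin$ for the $k$-th singular value, and $\conv(\bC)$ for the convex hull of the columns of $\bC$. Inequalities between an array and a number are entrywise. A topic matrix is any column-stochastic $V\times k$ matrix, and $\dis(\bC,\bar\bC)=\min_{\bPi}\|\bar\bC-\bC\bPi\|$, the minimum being over permutation matrices.

Let $\be_1,\dots,\be_k$ be the standard basis of $\mathbb R^k$ and $\one$ their sum. Let $H=\{\bx:\one^T\bx=1\}$ and $\Delta=\{\bx\in H:\bx\ge0\}$, and let $\mu$ be Lebesgue measure on $H$, scaled so that $\mu(\Delta)=1$. An invertible $k\times k$ matrix $\bA$ with \emph{unit column sums}, meaning $\one^T\bA=\one^T$, maps $H$ onto itself. It multiplies $\mu$ by $|\det\bA|$, because it preserves $\one^\perp$ and acts as the identity on $\mathbb R^k/\one^\perp$. An example is the dilation $\bT_t=(1+kt)\bI-t\one\one^T$, for $t>-1/k$, which satisfies
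\begin{equation}\label{eq:T}
\bT_t\Delta=\{\bx\in H:\bx\ge-t\},\qquad \det\bT_t=(1+kt)^{k-1},\qquad \|\bT_t-\bI\|=k|t|.
\end{equation}

Sections~\ref{sec:idf} and~\ref{sec:mle} present the two lemmas, and Section~\ref{sec:error} states the error bounds. The theorems are proved in Appendix~\ref{app:main}, and the lemmas and propositions in Appendix~\ref{app:lemmas}.

\section{Identifiability and Stability}\label{sec:idf}

We recall the scattering condition of \citet{chen}, with their labels and with the cone inclusions written out.

\begin{definition}[$(\alpha,\beta)$-SS condition]
Let $\alpha,\beta\ge0$. A column-stochastic matrix $\bW$ with $k$ rows is $(\alpha,\beta)$-SS if the following hold for all $\bx\in\mathbb R^k$.
\begin{itemize}
\item[(S1)] If $\bx^T\bW\ge0$, then $\|\bx\|\le\bx^T\one$.
\item[(S3)] If $\bx^T\bW\ge-\alpha\|\bx\|$ and $\big|\|\bx\|-\bx^T\one\big|\le\alpha\|\bx\|$, then $\|\bx-\lambda\be_f\|\le\beta\lambda$ for some $f$ and some $\lambda\ge0$.
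\end{itemize}
The SS condition is the case $\alpha=\beta=0$.
\end{definition}

Both properties are preserved when columns are added to $\bW$. The next lemma contains all the geometry that we need.

\begin{lemma}\label{lem:geom}
Let $\bW$ be $(\alpha,\beta)$-SS. Let $\bB\in\mathbb R^{k\times k}$ have unit column sums, and suppose that $\bB\bW\ge-\delta$ for some $\delta\ge0$.
\begin{itemize}
\item[(i)] We have $|\det\bB|\le(1+k\delta)^{k-1}$.
\item[(ii)] If $(1+\alpha)|\det\bB|\ge(1+k\delta)^{k-1}$ and $\beta<1/(2k)$, then $\|\bB-\bPi\|\le k\delta+4k(1+k\delta)\beta$ for some permutation matrix $\bPi$.
\end{itemize}
\end{lemma}

To prove it, we multiply $\bB$ by $\bT_\delta^{-1}$, which makes $\bB\bW$ nonnegative. We then apply the Hadamard and arithmetic--geometric mean inequalities, as in the noiseless theory \citep{fu,huang16}. The case $\alpha=\beta=\delta=0$ gives Theorem~2 of \citet{chen}.

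\begin{theorem}[Identifiability]\label{thm:idf}
Suppose $\bC\bW=\bar\bC\bar\bW$, where all four matrices are column-stochastic, $\bC$ and $\bar\bC$ are $V\times k$, $\bC$ has rank $k$, and $\bW$ is SS. If the $(k-1)$-dimensional volume of $\conv(\bar\bC)$ is at most that of $\conv(\bC)$, then $\dis(\bC,\bar\bC)=0$.
\end{theorem}

\section{Maximum Integrated Likelihood Estimation}\label{sec:mle}

Let $\bw_i$ be the $i$-th column of $\tW$ and let $\bu_i=\tC\bw_i$. Document $i$ consists of $n$ independent draws from $\bu_i$, with empirical frequency vector $\hu_i$, and different documents are independent. For $\nu\ge n$ define
\[
g_i(\bu)=\exp\{-\nu D_{\rm KL}(\hu_i\,\|\,\bu)\},\qquad
L_i(\bC)=\int_\Delta g_i(\bC\bx)\,d\mu(\bx),
\]
where $D_{\rm KL}$ is the Kullback--Leibler divergence. Let $\hC_\nu$ be any topic matrix that maximizes $\prod_{i=1}^dL_i(\bC)$. One exists by continuity and compactness.

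For $\nu=n$, the function $g_i$ is proportional to the multinomial likelihood of document $i$, so $\hC_n$ is exactly the estimator of \citet{chen}. A larger $\nu$ raises that likelihood to the power $\nu/n$. The proofs are the same for every $\nu$.

\subsection{Sampling Error}

Our arguments are deterministic once we have a number $\epsilon>0$ such that
\begin{equation}\label{eq:good}
\max_i\|\hu_i-\bu_i\|\le\epsilon\qquad\text{and}\qquad e^{-\nu\epsilon^2}\le\epsilon.
\end{equation}
To obtain one, we use the inequality of \citet{mcdiarmid}: if a function of $n$ independent variables changes by at most $b$ when one variable is changed, then it exceeds its mean by more than $t$ with probability at most $e^{-2t^2/(nb^2)}$. For $\|\hu_i-\bu_i\|$ we can take $b=\sqrt2/n$, and $\mathbb E\|\hu_i-\bu_i\|^2\le1/n$. Since the documents are independent,
\begin{equation}\label{eq:conc}
\mathbb P\Big(\max_i\|\hu_i-\bu_i\|\le n^{-1/2}+t\Big)\ge\big(1-e^{-nt^2}\big)^d\qquad(t>0).
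\end{equation}
Let $c>0$ and $d\ge2$, so that $n^{-1/2}\le2\eta$, and put $\epsilon=(2+\sqrt c)\eta$. Then $e^{-\nu\epsilon^2}\le n^{-4}\le\epsilon$. Taking $t=\sqrt c\,\eta$ shows that \eqref{eq:good} holds with probability at least $(1-(n\vee d)^{-c})^d$.

\subsection{Likelihood, Distance and Volume}

Let $\rho_i(\bC)$ be the distance from $\hu_i$ to $\conv(\bC)$. The first two parts of the next lemma bound $L_i$ in terms of this distance. The third bounds a likelihood ratio by a volume ratio.

\begin{lemma}\label{lem:lik}
Suppose that $\tC\ge a>0$ and that \eqref{eq:good} holds. Put $\kappa=k+18/a$ and $M=\sqrt{2\kappa+2}$. Let $\bC,\bC'$ be topic matrices and let $\epsilon\le r\le a/8$.
\begin{itemize}
\item[(i)] We have $L_i(\bC)\le e^{-\nu\rho_i(\bC)^2/2}$.
\item[(ii)] If $\rho_i(\bC')\le r$, then $L_i(\bC')\ge e^{-\kappa\nu r^2}$.
\item[(iii)] Suppose $\bC'=\bC\bA$, where $\bA$ is invertible with unit column sums. If $\rho_i(\bC')\le r$, and $\|\bC\bx-\hu_i\|\ge Mr$ for all $\bx\in\Delta\setminus\bA\Delta$, then
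\[
L_i(\bC)/L_i(\bC')\le|\det\bA|+\epsilon.
\]
\end{itemize}
\end{lemma}

\section{Finite-Sample Error Analysis}\label{sec:error}

\subsection{Error Bound and Consistency}

\begin{assumptions}
There are positive constants $a,\sigma,\gamma$ and an integer $1\le m\le d$ such that:
\begin{itemize}
\item[(A1)] $\tC\ge a$ and $\smin(\tC)\ge\sigma$.
\item[(A2)] The eigenvalues of $d^{-1}\tW(\tW)^T$ are at least $\gamma$.
\item[(A3)] Deleting any $m-1$ columns of $\tW$ leaves an $(\alpha,\beta)$-SS matrix.
\end{itemize}
\end{assumptions}

With $m=1$, these follow from the assumptions of \citet{chen}. Assumption (A1) is theirs. Assumption (A3) holds with $m=1$ as soon as some $s$ columns are $(\alpha,\beta)$-SS. Their (A2) bounds the eigenvalues of the covariance matrix $\mathbf\Sigma$ of $\bw_1,\dots,\bw_d$ from below. Since $\mathbf\Sigma\one=0$, that bound must be read on $\one^\perp$, and it is then equivalent to our (A2); see Appendix~\ref{app:A2}. They also require $k$ well-conditioned columns in $\tW$, which we do not use.

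\begin{theorem}\label{thm:main}
There is a constant $K$, depending only on $k,a,\sigma,\gamma$, with the following property. Assume (A1)--(A3), let $c>0$ and $\nu\ge n$, and put
\[
\epsilon=(2+\sqrt c)\sqrt{\frac{\log(n\vee d)}n},\qquad \tau=\frac d{m\nu}.
\]
If $\alpha\ge K(\epsilon+\tau)$, then with probability at least $(1-(n\vee d)^{-c})^d$,
\[
\dis(\hC_\nu,\tC)\le K(\epsilon+\tau+\beta).
\]
\end{theorem}

Whenever $\tau\le C_0\eta$, this yields \eqref{eq:claim} with $C_1=D_1=K(2+\sqrt c+C_0)$ and $D_2=K$, even without the factors $\sqrt s$. We record the two main cases. As in the original proof, $C_1$ is a sufficiently large constant.

\begin{corollary}\label{cor:main}
Assume (A1)--(A3) with $\alpha\ge C_1\eta$.
\begin{itemize}
\item[(i)] The bound \eqref{eq:claim} holds for $\hC_n$ if $d\le C_0\,m\sqrt{n\log(n\vee d)}$ for a constant $C_0$. In particular, it holds under the original assumptions if $d=O(\sqrt{n\log n})$, and for all $n$ and $d$ if $m$ is at least a fixed fraction of $d$.
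\item[(ii)] With $\nu=n\vee(d\sqrt n)$, the bound \eqref{eq:claim} holds for $\hC_\nu$ under the original assumptions, for all $n$ and $d$.
\end{itemize}
\end{corollary}

Consistency follows by taking $c=2$. Suppose that for each small $\alpha>0$, (A3) holds for all large $n$ with $\beta=\beta_\alpha$, where $\beta_\alpha\to0$ as $\alpha\to0$. Then $\dis(\hC_\nu,\tC)\to0$ in probability as $\eta\to0$ and $\tau\to0$.

\subsection{Sharpness of the Bound}\label{sec:sharp}

Let $d\ge2km$. Consider the mixing matrix whose first $km$ columns consist of $m$ copies of each $\be_f$, and whose other columns cycle through
\begin{equation}\label{eq:design}
\bz_f=\tfrac12\be_f+\tfrac1{2k}\one,\qquad f=1,\dots,k.
\end{equation}
We call the corresponding documents \emph{pure} and \emph{mixed}.

\begin{proposition}\label{prop:design}
This matrix satisfies (A2) with $\gamma=1/(16k)$. It satisfies (A3) with $\beta=(8k+4)\alpha$ for every $0\le\alpha\le1/(4k+2)$, because its submatrix $\bI$ is $(\alpha,\beta)$-SS.
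\end{proposition}

\begin{theorem}\label{thm:lower}
Let $\tC$ satisfy (A1) and let $\tW$ be the matrix above. There is $c_0>0$, depending only on $k,a,\sigma$, such that whenever \eqref{eq:good} holds,
\[
\dis(\hC_\nu,\tC)\vee\epsilon\ \ge\ c_0\Big(\frac d{m\nu}\wedge1\Big).
\]
\end{theorem}

Take $m=1$ and $\nu=n$, and let $\eta\to0$. For any $C_1$, the design meets all the hypotheses of \citet{chen} with $s=k$, $\alpha=C_1\sqrt k\,\eta$ and $\beta=O(\eta)$. So \eqref{eq:claim} predicts an error $O(\eta)$. If $d/\sqrt{n\log n}\to\infty$, however, then $\eta=o((d/n)\wedge1)$. Theorem~\ref{thm:lower} with $\epsilon=(2+\sqrt2)\eta$ then gives an error of at least $c_0((d/n)\wedge1)$ with probability tending to one.

A small value of $c$ does not rescue \eqref{eq:claim}. Take $d=n$, $\epsilon=c_0/2$, and $t=c_0/4$ in \eqref{eq:conc}. For large $n$,
\[
\mathbb P\big(\dis(\hC_n,\tC)<c_0\big)\le n\,e^{-c_0^2n/16},
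\]
whereas $(1-3n^{-c})^n=e^{-o(n)}$ for every $c>0$. This example also disproves the assertion in Theorem~7 of \citet{chen} that $\log d=o(n)$ suffices for consistency.

\subsection{Comparison with the Original Proof}\label{sec:compare}

We retain four ideas from \citet{chen}: a first comparison with $\tC$ through Pinsker's inequality and its reverse, a least-squares matrix $\bB$ with $\tC\approx\hC_n\bB$, an enlarged competitor in the affine hull of $\hC_n$, and the use of column sums to recognize a permutation. The proof differs in three ways.

\emph{The matrix $\bB$ is fitted to all $d$ documents}, where they use only the $s$ scattered ones. An average error bound then suffices. The competitor is simply $\hC_n\bB\bT_t$, and its volume relative to $\hC_n$ is $|\det(\bB\bT_t)|$. This removes the volume formula, the Davis--Kahan theorem, the Gaussian integrals, and the projected and minimal enclosing polytopes (their Lemmas D.1, D.5 and E.3--E.9).

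\emph{The negative entries of $\bB\bW$ are removed by $\bT_\delta^{-1}$} before the SS condition is used. One chain of inequalities then replaces their four separate perturbation estimates for the rows of $\bB$.

\emph{The amount by which documents are missed comes from the same comparison as the volume.} This replaces their Lemma E.2, where the original proof fails. That proof asserts that if one document is far from $\conv(\hC_n)$, then so is a fixed fraction of all documents. The reasoning offered concerns affine hulls and does not carry over to polytopes. In the design \eqref{eq:design}, a slightly contracted copy of $\conv(\tC)$ misses only the pure documents.

\section{Discussion}

The integrated likelihood penalizes a missed document by a finite amount. Shrinking the polytope by $\delta$ gains about $d\delta$ in log-likelihood and costs about $mn\delta^2$, and the two balance at $\delta\asymp d/(mn)$. Theorems~\ref{thm:main} and~\ref{thm:lower} make the two directions of this balance precise. By Corollary~\ref{cor:main}(ii), the resulting bias belongs to the estimator and can be removed without further assumptions. We have treated only fixed mixing weights. The random-design results of \citet{chen} are deduced from \eqref{eq:claim}, and we do not determine the correct rate of $\hC_n$ in that setting.

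\appendix
\numberwithin{equation}{section}

\section{Proofs of Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:idf}}

If $\bx^T\bW=0$, then (S1) applied to $\pm\bx$ gives $\bx=0$. So $\bW$ has a right inverse $\bR$. The matrix $\bB=\bar\bW\bR$ satisfies $\bC=\bar\bC\bB$ and $\one^T\bB=\one^T\bW\bR=\one^T$. Hence $\bar\bC$ has rank $k$, and $\bar\bC\bB\bW=\bar\bC\bar\bW$ gives $\bB\bW=\bar\bW\ge0$. The volume of $\conv(\bC)$ is $|\det\bB|$ times that of $\conv(\bar\bC)$, so $|\det\bB|\ge1$. By Lemma~\ref{lem:geom}(ii) with $\alpha=\beta=\delta=0$, $\bB$ is a permutation matrix. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

In Step 1 we find $\bB$ with $\tC\approx\hC\bB$, where $\hC=\hC_\nu$. In Step 2 we compare $\hC$ with a dilation of $\hC\bB$ and bound $|\det\bB|$ from below. In Step 3 the same comparison supplies the remaining hypothesis of Lemma~\ref{lem:geom}.

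We work on the event \eqref{eq:good}, which has the required probability since $d\ge k\ge2$ by (A2). All constants, including those in $O(\cdot)$, depend only on $k,a,\sigma,\gamma$. Since $\dis\le\sqrt{2k}$ always holds, by enlarging $K$ we may assume that $\epsilon$, $\tau$ and $\beta$ are below a small constant.

\medskip
\noindent\textit{Step 1: Fitting $\bB$.}
We have $\rho_i(\tC)\le\epsilon$. By Lemma~\ref{lem:lik}(i) and (ii),
\[
\exp\Big\{-\frac\nu2\sum_i\rho_i(\hC)^2\Big\}\ge\prod_iL_i(\hC)\ge\prod_iL_i(\tC)\ge e^{-\kappa\nu d\epsilon^2},
\]
so $\sum_i\rho_i(\hC)^2\le2\kappa d\epsilon^2$. Choosing the point of $\conv(\hC)$ nearest to each $\hu_i$, we get a column-stochastic $\hW$ with
\[
\tC\tW=\hC\hW+\bE,\qquad\|\bE\|_F\le(1+\sqrt{2\kappa})\sqrt d\,\epsilon.
\]
By (A2), $\tW$ has a right inverse $\bR$ with $\|\bR\|\le(\gamma d)^{-1/2}$. Put $\bB=\hW\bR$. Then
\[
\one^T\bB=\one^T\tW\bR=\one^T,\qquad\|\bB\|\le\|\hW\|_F\|\bR\|\le\gamma^{-1/2},\qquad\tC-\hC\bB=\bE\bR.
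\]
With $r=\big(1+(1+\sqrt{2\kappa})/\sqrt\gamma\big)\epsilon$, it follows that
\begin{equation}\label{eq:fit}
\|\tC-\hC\bB\|\le r\qquad\text{and}\qquad\|\hC\bB\bw_i-\hu_i\|\le r\quad\text{for all }i.
\end{equation}
We may assume $r\le(\sigma/2)\wedge(a/8)$. Then $\smin(\hC\bB)\ge\sigma/2$. Hence $\bB$ is invertible, and $\smin(\hC)\ge\smin(\hC\bB)/\|\bB\|\ge\sigma_1:=\sigma\sqrt\gamma/2$.

\medskip
\noindent\textit{Step 2: Comparing volumes.}
Let $t=2(M+1)r/\sigma$, $\bA=\bB\bT_t$ and $\bC'=\hC\bA$. The columns of $\bC'$ sum to one and $\|\bC'-\tC\|=O(\epsilon)$, so $\bC'$ is a topic matrix by (A1). Since $\bw_i\in\bT_t\Delta$, \eqref{eq:fit} gives $\rho_i(\bC')\le r$. If $\bx\in\Delta\setminus\bA\Delta$, then by \eqref{eq:T} the vector $\by=\bB^{-1}\bx\in H$ has a coordinate below $-t$. As $\bw_i\ge0$,
\[
\|\hC\bx-\hu_i\|\ge\|\hC\bB(\by-\bw_i)\|-r\ge\sigma t/2-r=Mr.
\]
Lemma~\ref{lem:lik}(iii) now gives, for every $i$ and a constant $K_1$,
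\begin{equation}\label{eq:Q}
\frac{L_i(\hC)}{L_i(\bC')}\le Q:=(1+kt)^{k-1}|\det\bB|+\epsilon\le|\det\bB|+K_1\epsilon.
\end{equation}
The product of these $d$ ratios is at least one, because $\hC$ is a maximizer. Therefore
\begin{equation}\label{eq:det}
Q\ge1\qquad\text{and}\qquad|\det\bB|\ge1-K_1\epsilon.
\end{equation}

\medskip
\noindent\textit{Step 3: Bounding the negative entries.}
Let $\delta_i$ be the least nonnegative number with $\bB\bw_i\ge-\delta_i$. Order the documents so that $\delta_1\ge\dots\ge\delta_d$, and put $\delta=\delta_m$. By (A3), $\bW=(\bw_m,\dots,\bw_d)$ is $(\alpha,\beta)$-SS, and $\bB\bW\ge-\delta$. By Lemma~\ref{lem:geom}(i),
\[
Q\le(1+k\delta)^{k-1}+K_1\epsilon\le e^{k^2\delta+K_1\epsilon}.
\]
For $i\le m$, the point $\bB\bw_i$ is at distance at least $\delta$ from $\Delta$. So \eqref{eq:fit} gives $\sigma_1\delta\le\rho_i(\hC)+r$, and hence $\rho_i(\hC)^2\ge\sigma_1^2\delta^2/2-r^2$. By Lemma~\ref{lem:lik}(i) and (ii),
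\[
\frac{L_i(\hC)}{L_i(\bC')}\le\exp\big\{\nu\big((\kappa+1)r^2-\sigma_1^2\delta^2/4\big)\big\}\qquad(i\le m).
\]
The other $d-m$ ratios have product at most $Q^d$, by \eqref{eq:Q} and \eqref{eq:det}. The product of all $d$ ratios is at least one. Taking logarithms and dividing by $m\nu$, we obtain
\[
\sigma_1^2\delta^2/4\le(\kappa+1)r^2+\tau(k^2\delta+K_1\epsilon).
\]
Either $\delta\le\epsilon$, or the right side is $O((\epsilon+\tau)\delta)$. In both cases $\delta=O(\epsilon+\tau)$.

Together with \eqref{eq:det}, this gives
\[
(1+k\delta)^{k-1}/|\det\bB|\le1+O(\epsilon+\tau)\le1+\alpha
\]
when $K$ is large enough. Lemma~\ref{lem:geom}(ii) provides a permutation matrix with $\|\bB-\bPi\|=O(\epsilon+\tau+\beta)$. Finally, since $\|\hC\|\le\sqrt k$,
\[
\dis(\hC,\tC)\le\|\tC-\hC\bB\|+\sqrt k\,\|\bB-\bPi\|=O(\epsilon+\tau+\beta).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

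Write $\hC=\hC_\nu$ and $r=2(\dis(\hC,\tC)\vee\epsilon)$. We show that if $r$ is below a small constant $r_0=r_0(k,a,\sigma)$, then $r\ge d/(18k^3\kappa m\nu)$. The theorem follows with $2c_0=r_0\wedge(18k^3\kappa)^{-1}$.

Permuting columns does not change $L_i$, so we may assume $\|\hC-\tC\|\le r/2$. Then $\|\hC\bw_i-\hu_i\|\le r$ for all $i$, and $\smin(\hC)\ge\sigma/2$. We compare $\hC$ with its contraction $\bC'=\hC\bT_{-r}$. This is a topic matrix, because $\bT_{-r}$ is column-stochastic.

A mixed document has $\bw_i\ge1/(2k)\ge r$, so $\bw_i\in\bT_{-r}\Delta$ and $\rho_i(\bC')\le r$. Every $\bx\in\Delta\setminus\bT_{-r}\Delta$ has a coordinate below $r$, so for small $r_0$,
\[
\|\hC\bx-\hu_i\|\ge\frac\sigma2\Big(\frac1{2k}-r\Big)-r\ge Mr.
\]
By Lemma~\ref{lem:lik}(iii), $L_i(\hC)/L_i(\bC')\le(1-kr)^{k-1}+\epsilon\le1-r\le e^{-r}$.

For a pure document with $\bw_i=\be_f$, we have $\|\bC'\be_f-\hC\be_f\|=kr\|\hC\one/k-\hC\be_f\|\le2kr$. So $\rho_i(\bC')\le3kr\le a/8$. By Lemma~\ref{lem:lik}(i) and (ii), $L_i(\hC)/L_i(\bC')\le e^{9k^2\kappa\nu r^2}$.

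There are at least $d/2$ mixed documents and exactly $km$ pure ones. The product of all the ratios is at least one, so $dr/2\le9k^3\kappa m\nu r^2$, as required. \qed

\section{Proofs of Technical Lemmas and Propositions}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:geom}}

The matrix $\bP=\bT_\delta^{-1}\bB$ has unit column sums, and $\bP\bW\ge0$ by \eqref{eq:T}. Let $\bp_1,\dots,\bp_k$ be its rows, so that $\sum_f\bp_f=\one$. By (S1), the row sums $h_f=\bp_f^T\one$ satisfy $h_f\ge\|\bp_f\|$, and they add up to $k$. The Hadamard and arithmetic--geometric mean inequalities give
\begin{equation}\label{eq:hadamard}
\frac{|\det\bB|}{(1+k\delta)^{k-1}}=|\det\bP|\le\prod_f\|\bp_f\|\le\prod_fh_f\le1.
\end{equation}
This proves (i).

In (ii), the left side of \eqref{eq:hadamard} is at least $1/(1+\alpha)$. So the rows are nonzero and $\prod_f(h_f/\|\bp_f\|)\le1+\alpha$. Each factor is at least $1$, and hence at most $1+\alpha$. Thus (S3) applies to every row and gives $\|\bp_f-\lambda_f\be_{\pi(f)}\|\le\beta\lambda_f$ for some index $\pi(f)$ and some $\lambda_f\ge0$. Here $\lambda_f\le\|\bp_f\|/(1-\beta)\le2h_f$, so
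\[
\Big\|\one-\sum_f\lambda_f\be_{\pi(f)}\Big\|\le\sum_f\|\bp_f-\lambda_f\be_{\pi(f)}\|\le2k\beta<1.
\]
If $\pi$ missed an index, the left side would be at least $1$. So $\pi$ is a permutation, and the left side equals $(\sum_f(\lambda_f-1)^2)^{1/2}$. The matrix $\bPi$ with rows $\be_{\pi(f)}$ therefore satisfies $\|\bP-\bPi\|_F\le4k\beta$. Now use $\bB-\bPi=\bT_\delta(\bP-\bPi)+(\bT_\delta-\bI)\bPi$ and \eqref{eq:T}. \qed

\subsection{Proof of Lemma~\ref{lem:lik}}

For a probability vector $\bu=(u_1,\dots,u_V)$,
\begin{equation}\label{eq:KL}
\tfrac12\|\hu_i-\bu\|^2\le D_{\rm KL}(\hu_i\,\|\,\bu)\le\|\hu_i-\bu\|^2/\min_vu_v.
\end{equation}
The lower bound follows from Pinsker's inequality, and the upper bound from $\log x\le x-1$. The lower bound gives (i).

For (ii) we integrate over a small homothetic copy of $\Delta$, a device familiar from \citet{blum}. Choose $\bw\in\Delta$ with $\|\bC'\bw-\hu_i\|\le r$. The set $(1-\epsilon)\bw+\epsilon\Delta\subseteq\Delta$ has measure $\epsilon^{k-1}\ge e^{-k\nu r^2}$, by \eqref{eq:good}. For $\bx$ in this set, $\|\bC'\bx-\bC'\bw\|\le\sqrt2\,\epsilon$. Hence $\|\bC'\bx-\hu_i\|\le3r$ and $\|\bC'\bx-\bu_i\|\le4r\le a/2$. Since $\bu_i\ge a$, we get $\bC'\bx\ge a/2$, and \eqref{eq:KL} gives $g_i(\bC'\bx)\ge e^{-18\nu r^2/a}$. Integrating proves (ii).

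For (iii), split $\Delta$ into its parts inside and outside $\bA\Delta$. By \eqref{eq:KL} and a change of variables,
\[
L_i(\bC)\le\int_{\bA\Delta}g_i(\bC\bx)\,d\mu(\bx)+e^{-\nu M^2r^2/2}=|\det\bA|\,L_i(\bC')+e^{-\nu r^2}e^{-\kappa\nu r^2}.
\]
The last term is at most $\epsilon L_i(\bC')$, by \eqref{eq:good} and (ii). \qed

\subsection{Proof of Proposition~\ref{prop:design}}

Each $\bz_f$ occurs at least $\lfloor(d-km)/k\rfloor\ge d/(4k)$ times, and the matrix $(\bz_1,\dots,\bz_k)$ has smallest singular value $1/2$. This gives (A2).

After any $m-1$ columns are deleted, a copy of each $\be_f$ remains. So it suffices to show that $\bI$ is $(\alpha,\beta)$-SS. Condition (S1) is clear. For (S3), suppose that $\|\bx\|=1$, $\bx\ge-\alpha$ and $\bx^T\one\le1+\alpha$, and put $\theta=(2k+1)\alpha\le1/2$. Then $\|\bx\|_1\le\bx^T\one+2k\alpha\le1+\theta$. Since $1\le\|\bx\|_\infty\|\bx\|_1$, some coordinate has $|x_f|\ge1-\theta\ge1/2>\alpha$, and this coordinate must be positive. Hence
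\[
\|\bx-x_f\be_f\|\le\|\bx\|_1-x_f\le2\theta\le4\theta x_f=\beta x_f,
\]
which is (S3). \qed

\subsection{The Two Forms of Assumption (A2)}\label{app:A2}

Let $\bar\bw=d^{-1}\sum_i\bw_i$ and $\mathbf\Sigma=d^{-1}\sum_i(\bw_i-\bar\bw)(\bw_i-\bar\bw)^T$. For $\bx=\by+b\one$ with $\by\perp\one$,
\[
d^{-1}\|(\tW)^T\bx\|^2=\by^T\mathbf\Sigma\by+(b+\bar\bw^T\by)^2.
\]
If (A2) holds, the choice $b=-\bar\bw^T\by$ gives $\by^T\mathbf\Sigma\by\ge\gamma\|\by\|^2$. Conversely, suppose that $\by^T\mathbf\Sigma\by\ge\lambda\|\by\|^2$ on $\one^\perp$. Since $\|\bar\bw\|\le1$,
\[
\|\bx\|^2=\|\by\|^2+kb^2\le(2k+1)\|\by\|^2+2k(b+\bar\bw^T\by)^2,
\]
so (A2) holds with $\gamma=(\lambda\wedge1)/(2k+1)$.

\end{document}
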